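# A Short Convergence Proof for an Objective Penalty Function Approach to Constrained Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Wu and Long proposed an objective penalty function algorithm for constrained minimax problems and proved that its limit points are global solutions. We give a short, self-contained proof of their theorem from a single inequality, which compares the current iterate with an optimal point. As in their work, the feasible set lies in a bounded box, a feasible point and a strict lower bound for the optimal value are given, and the subproblems are solved globally. The proof needs only continuity of the data. It also bounds the objective excess and the constraint violation at iteration $k$ by explicit multiples of $2^{-k}$. Comparing with the starting point instead proves their finite termination theorem for the local algorithm, provided, as in their proof, that the local solver does not end above its initial penalty value.

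**Keywords** Minimax problem · Objective penalty function · Bisection · Global convergence

## 1 Introduction

We study the problem

$$
\min_x\ F(x)=\max_{i\in I}f_i(x)\quad\text{s.t.}\quad g_j(x)\le 0,\ j\in J,\qquad h_l(x)=0,\ l\in L, \tag{P1}
$$

where $I=\{1,\dots,m\}$, the index sets $J$ and $L$ are finite, and all functions are continuous on $\mathbb R^n$. Let $X$ be its feasible set. With one more variable, the problem becomes

$$
\min\ t\quad\text{s.t.}\quad (x,t)\in\bar X=\{(x,t): x\in X,\ f_i(x)\le t,\ i\in I\}. \tag{P2}
$$

Methods for (P1) may work with the nonsmooth function $F$ itself [1], smooth it [2], or solve (P2) instead [3]. The method considered here is of the third kind and uses an objective penalty function. Such a function penalizes both the constraint violation and the deviation of the objective from a target $M$, which is then steered to the optimal value. The idea goes back to Morrison [4]. It was applied to minimax problems by Dutta and Vidyasagar [5] and developed for nonlinear programming by Meng and coauthors [6, 7]. Level-set methods for convex optimization likewise locate the optimal value by a one-dimensional search; see [8–10].

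Li, Wu and Long [11] update the target by bisection. Their main result [11, Theorem 2.3] is the global convergence of this algorithm when $X$ is bounded and the subproblems are solved globally. Their proof first establishes several relations between (P2) and the subproblems [11, Theorems 2.1 and 2.2]. It then shows that the endpoints and midpoints of the bisection intervals converge. Finally, it applies one of the relations to the limiting subproblem. That step requires the further fact, not verified there, that a limit point of the iterates solves the limiting subproblem.

Our proof needs neither the preliminary theorems nor the limiting subproblem. We compare the iterate with one optimal point and keep both terms of the resulting inequality. This inequality justifies the bisection and the stopping test, and it bounds the error of every iterate. Convergence follows directly from the bound.

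The ingredients are not new. Comparison with an optimal point is standard for penalty methods, and it appears in the proof of [11, Theorem 2.2], where the size of the constraint term is discarded. The halving of the intervals is also in [11]. Our contribution is the shorter argument and the error bound it gives. We know of no other proof of this theorem than the one in [11], although we have not examined the proofs for the related algorithms in [6, 7].

Section 2 proves the global theorem and then its local companion [11, Theorem 2.5]. Section 3 gives two examples, and Sect. 4 concludes. No external result is used beyond the existence of a minimum of a continuous function on a compact set.

## 2 The Penalty Function Approach

Write $s^+=\max\{s,0\}$ and

$$
P(x,t)=\sum_{i\in I}[(f_i(x)-t)^+]^2+\sum_{j\in J}[g_j(x)^+]^2+\sum_{l\in L}h_l(x)^2 .
$$

The function $P$ is continuous and nonnegative, and it vanishes exactly on $\bar X$. The penalty function of [11] is

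$$
E(x,t;M,\rho)=\tfrac12[(t-M)^+]^2+\tfrac{\rho}{2}P(x,t),\qquad \rho>0 .
$$

Both algorithms of [11] use the following data, which we assume throughout.

**(A)** A compact box $X_0\supseteq X$, a point $x_0\in X$ and a number $a_1<\min_{x\in X}F(x)$ are given.

Since $X$ is nonempty and compact, $F$ has a minimizer $x^*$ on $X$. Put $t^*=F(x^*)$. Then $t^*$ is the optimal value of (P2), and the global solutions of (P2) are the points of $\bar X$ with $t\le t^*$. Set

$$
b_1=t_0=F(x_0),\qquad D=b_1-a_1,\qquad Y=X_0\times[a_1,b_1].
$$

Because $a_1<t^*\le b_1$, the point $(x^*,t^*)$ belongs to $Y$.

### 2.1 The Algorithm for a Global Solution

**GOPF Algorithm** [11]:

- **Step 0** Fix $\rho>0$ and set $k=1$.
- **Step 1** Put $M_k=(a_k+b_k)/2$, and let $(x_k,t_k)$ be a global minimizer of $E(\cdot,\cdot\,;M_k,\rho)$ on $Y$.
- **Step 2** If the minimum is zero, put $[a_{k+1},b_{k+1}]=[a_k,t_k]$, increase $k$ by one and return to Step 1.
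- **Step 3** If the minimum is positive, stop when $(x_k,t_k)\in\bar X$. Otherwise put $[a_{k+1},b_{k+1}]=[\max\{t_k,M_k\},b_k]$, increase $k$ by one and return to Step 1.

Assertions (i) and (ii) below are [11, Theorem 2.3]. The estimate (2.1) is additional.

**Theorem 2.1** *Assume* (A). *Every iterate $(x_k,t_k)$, $k\ge1$, of the GOPF algorithm satisfies*

$$
t_k\le t^*+2^{-k}D,\qquad \rho P(x_k,t_k)\le 4^{-k}D^2. \tag{2.1}
$$

*Moreover:*

(i) *If the algorithm stops, its last iterate is a global solution of* (P2).

(ii) *If it does not stop, the iterates are bounded and each of their limit points is a global solution of* (P2).

*Proof* Comparing the minimizer $(x_k,t_k)$ with the feasible point $(x^*,t^*)\in Y$ gives

$$
[(t_k-M_k)^+]^2+\rho P(x_k,t_k)\ \le\ [(t^*-M_k)^+]^2. \tag{2.2}
$$

In particular $t_k-M_k\le(t^*-M_k)^+$, that is, $t_k\le\max\{M_k,t^*\}$.

In Step 2 the left side of (2.2) is zero, so $(x_k,t_k)\in\bar X$ and $t^*\le t_k\le M_k$. In Step 3 it is positive, so $M_k<t^*$ and hence $t_k\le t^*$. The latter proves (i).

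In both steps, then, the new endpoint lies between $t^*$ and the midpoint $M_k$. Each update therefore keeps $t^*$ in the interval and at least halves its length, so $|M_k-t^*|\le2^{-k}D$. Inserting this in $t_k\le\max\{M_k,t^*\}$ and in (2.2) gives (2.1).

The iterates lie in the bounded set $Y$. By (2.1) and continuity, every limit point has $P=0$ and $t\le t^*$. This proves (ii). $\square$

**Remark 2.1** Each constraint of (P2) is violated by at most $\sqrt{P}$. In terms of (P1), the estimate (2.1) therefore gives

$$
F(x_k)\le t^*+(1+\rho^{-1/2})\,2^{-k}D,\qquad g_j(x_k)\le\rho^{-1/2}2^{-k}D,\qquad |h_l(x_k)|\le\rho^{-1/2}2^{-k}D .
$$

No convexity, differentiability or constraint qualification is involved.

**Remark 2.2** Our statement of the algorithm settles two small points in [11]. The increase of $k$ in Step 2 is left implicit there. Also, the inclusion $\bar X\subset Y$ requested at the start of Sect. 2.1 of [11] cannot hold, because $\bar X$ is unbounded in $t$. We use the box $Y$ prescribed in Step 1 of the algorithm in [11], and we need only $(x^*,t^*)\in Y$.

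**Remark 2.3** In exact arithmetic, case (i) never occurs. At a stop we would have $t_k=t^*>M_k$. For small $s>0$ the point $(x_k,t^*-s)$ lies in $Y$, since $t^*>a_1$, and

$$
2E(x_k,t^*-s;M_k,\rho)\le(t^*-M_k-s)^2+\rho ms^2<(t^*-M_k)^2=2E(x_k,t_k;M_k,\rho).
$$

This contradicts minimality. The bound (2.1) supplies a usable stopping rule, since it tells in advance how many iterations suffice for a given accuracy.

### 2.2 The Algorithm for a Local Solution

We use the terminology of [11]. A point is *$\varepsilon$-feasible* if it violates no constraint of (P2) by more than $\varepsilon$. An $\varepsilon$-feasible point $(\bar x,\bar t)$ is an *$\varepsilon$-local solution* if it has a neighborhood $N$ such that $\bar t\le t+\varepsilon$ for all $(x,t)\in N\cap\bar X$.

**LOPF Algorithm** [11]:

- **Step 0** Fix $\rho\ge1$ and $0<\varepsilon<1$. Set $\rho_1=\rho$ and $k=1$.
- **Step 1** Put $M_k=(a_k+b_k)/2$. Starting from $(x_0,t_0)$, find a local minimizer $(x_k,t_k)$ of $E(\cdot,\cdot\,;M_k,\rho_k)$ on $Y$.
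- **Step 2** If its value is zero, stop when $b_k-a_k\le\varepsilon$. Otherwise put $[a_{k+1},b_{k+1}]=[a_k,M_k]$ and $\rho_{k+1}=\rho$, increase $k$ by one and return to Step 1.
- **Step 3** If its value is positive, stop when $(x_k,t_k)$ is $\varepsilon$-feasible. Otherwise keep the interval, put $\rho_{k+1}=10\rho_k$, increase $k$ by one and return to Step 1.

As in the proof of [11, Theorem 2.4(iii)], "starting from $(x_0,t_0)$" is understood to include the descent property

$$
E(x_k,t_k;M_k,\rho_k)\le E(x_0,t_0;M_k,\rho_k). \tag{2.3}
$$

Example 3.2 shows that this cannot simply be dropped. The next theorem contains [11, Theorem 2.5].

**Theorem 2.2** *Assume* (A) *and* (2.3). *Let $q$ and $r$ be the least nonnegative integers with $10^q\rho\ge D^2/\varepsilon^2$ and $2^{-r}D\le\varepsilon$.*

(i) *The LOPF algorithm stops after solving at most $(q+1)(r+1)$ subproblems.*

(ii) *Its last iterate $(x_K,t_K)$ is an $\varepsilon$-local solution of* (P2). *If it stops in Step 2, this point is feasible and $t_K\le t^*+\varepsilon$.*

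*Proof* (i) Since $P(x_0,t_0)=0$ and $M_k\in[a_1,b_1]$, inequality (2.3) gives $\rho_kP(x_k,t_k)\le D^2$. The iterate is thus $\varepsilon$-feasible whenever $\rho_k\ge D^2/\varepsilon^2$, so Step 3 returns to Step 1 at most $q$ times in a row. Each return from Step 2 halves the interval, so there are at most $r$ such returns. The bound follows.

(ii) At either stop the point is $\varepsilon$-feasible, and the neighborhood $N=\{(x,t):t>t_K-\varepsilon\}$ meets the definition. At a stop in Step 2 the point is feasible and $t_K\le M_K\le a_K+\varepsilon=a_1+\varepsilon<t^*+\varepsilon$. $\square$

**Remark 2.4** The choice of $N$ shows that every $\varepsilon$-feasible point is an $\varepsilon$-local solution in the sense of [11]. For a stop in Step 3, assertion (ii) therefore says only that the last iterate is $\varepsilon$-feasible.

## 3 Examples

**Example 3.1** The first bound in (2.1) is sharp. Take $n=m=1$, $f_1(x)=x$, the single constraint $x(x-1)\le0$, and

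$$
X_0=[0,1],\qquad x_0=1,\qquad a_1=-\eta<0 .
$$

Then $t^*=0$ and $D=1+\eta$. As long as $M_k\ge0$, the point $(0,M_k)$ has zero penalty value and may be chosen in Step 1. For a given $k$ and $\eta\le2^{-k}$, these choices yield

$$
t_k-t^*=M_k=2^{-k}D-\eta .
$$

Letting $\eta\to0$ shows that $2^{-k}D$ cannot be replaced by $c\,2^{-k}D$ for any $c<1$.

**Example 3.2** Without (2.3), the LOPF algorithm need not stop. Take $n=m=1$, $f_1=0$ and the single constraint

$$
h_1(x)=x^3-3x+18=(x+3)(x^2-3x+6)=0 .
$$

Let $X_0=[-3,2]$, $x_0=-3$ and $a_1=-1$, so that $b_1=0$ and $M_1=-1/2$. The function $E$ is the sum of a convex function of $t$ and $\rho_kh_1(x)^2/2$, and $h_1^2$ has a local minimum at $x=1$. Hence $(1,M_1/(1+\rho_k))$ is a local minimizer of $E(\cdot,\cdot\,;M_1,\rho_k)$ on $Y$ for every $\rho_k$. Since $h_1(1)=16>\varepsilon$, a solver that always returns this point makes Step 3 repeat forever.

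## 4 Conclusion

Under assumption (A), with globally solved subproblems, the convergence theorem of Li, Wu and Long follows from the single comparison (2.2). The same comparison gives a geometric error bound for continuous data. Comparison with the starting point gives finite termination of the local algorithm under the descent property (2.3). The bounds count subproblems and do not estimate the cost of solving them.

## References

[1] Demyanov, V.F., Malozemov, V.N.: Introduction to Minimax. Wiley, New York (1974)

[2] Zang, I.: A smoothing-out technique for min–max optimization. Math. Program. **19**, 61–77 (1980)

[3] Di Pillo, G., Grippo, L., Lucidi, S.: A smooth method for the finite minimax problem. Math. Program. **60**, 187–214 (1993)

[4] Morrison, D.D.: Optimization by least squares. SIAM J. Numer. Anal. **5**, 83–88 (1968)

[5] Dutta, S.R.K., Vidyasagar, M.: New algorithms for constrained minimax optimization. Math. Program. **13**, 140–155 (1977)

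[6] Meng, Z., Hu, Q., Dang, C.: A penalty function algorithm with objective parameters for nonlinear mathematical programming. J. Ind. Manag. Optim. **5**, 585–601 (2009)

[7] Meng, Z., Dang, C., Jiang, M., Xu, X., Shen, R.: Exactness and algorithm of an objective penalty function. J. Glob. Optim. (2012). doi:10.1007/s10898-012-9900-9

[8] Lemaréchal, C., Nemirovskii, A., Nesterov, Y.: New variants of bundle methods. Math. Program. **69**, 111–147 (1995)

[9] Aravkin, A.Y., Burke, J.V., Drusvyatskiy, D., Friedlander, M.P., Roy, S.: Level-set methods for convex optimization. arXiv:1602.01506 (2016)

[10] Estrin, R., Friedlander, M.P.: A perturbation view of level-set methods for convex optimization. arXiv:2001.06511 (2020)

[11] Li, J., Wu, Z., Long, Q.: A new objective penalty function approach for solving constrained minimax problems. J. Oper. Res. Soc. China **2**, 93–108 (2014)
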